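# Classifying the Power of Coordinatewise Piecewise-Linear Aggregation in Compound AI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound AI system calls several copies of one model and combines the answers by pooling, intersecting, voting or contrasting them. Which of these rules can do what? We study this question in the principal-agent framework of Ananthakrishnan and Jagadeesan. We consider all rules that apply one continuous, homogeneous, piecewise-linear function to every output dimension and map positive inputs to positive outputs. Rules may be composed with rescaling, and targets may be approached in the limit.

We classify all sets of such rules by their power. Two invariants determine it: a *type*, which takes eight values, and a *level*, which measures how much agreement the rules demand. The result is five isolated classes and three infinite chains. For every class we describe the reachable outputs exactly, and we determine up to constant factors the worst-case number of model calls needed to reach them. With $M$ output dimensions, addition or intersection alone needs $\Theta(M)$ calls, the two together need $\Theta(M^2)$, and a $k$-out-of-$(k+1)$ vote needs $\Theta(M^k)$ for each fixed $k$.

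## 1 Introduction

The designer of a compound AI system chooses both the prompts and the way the answers are combined. There are many ways to combine them. One can pool the answers, keep what they have in common, take a vote, discard outliers, or subtract a deliberately bad answer from a good one.

Ananthakrishnan and Jagadeesan (2026) gave a framework that explains why this can help when all the answers come from the same model. Outputs are nonnegative vectors, the model's capabilities are limited by conic constraints, and prompts can reward only coarse features. They characterize when a *given* operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ turns elicitable outputs into an inelicitable one, for some feature map. They also determine which of three mechanisms each of two rules, addition and intersection, can implement.

A designer, however, chooses a rule and can apply it repeatedly. This raises three questions. When is one rule more powerful than another? Which limitations of a model survive every system built from a given rule? How many calls are needed to reach everything else?

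In this work we answer all three for coordinatewise, continuous, homogeneous, piecewise-linear rules that are positive on positive inputs (Section 2). This family includes addition, intersection, union, quantile votes, trimmed means, clipping and subtraction with a floor. A *toolbox* is any set of such rules. Systems may have any finite depth, and an output counts as reachable if it can be approximated arbitrarily well from one finite set of calls.

Our main result is a classification (Theorem 4.1). One toolbox is at least as powerful as another on every model exactly when its type is at least as large and its level is at least as low. In that case it needs no additional calls. For example, the median of 3 answers and the median of 101 have the same power, while averaging the middle two of 4 answers is strictly stronger than both. Majority voting is incomparable with the combination of addition and intersection.

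The classification yields an exact description of the reachable outputs (Theorem 4.3). It also yields matching bounds on the number of calls, for every toolbox (Theorem 4.4).

### 1.1 Related Work

**Aggregation and reward design.** We use the model of Ananthakrishnan and Jagadeesan (2026), which extends that of Kleinberg and Raghavan (2020). Our lower-bound instances build on a device from those papers: an extra dimension that raises all features at once and so makes large supports inelicitable.

**Classes closed under composition.** Theorem 4.1 is a real-valued counterpart of Post's (1941) classification of Boolean functions. The finite levels correspond to one of Post's infinite chains, and for a voting rule the level is one less than the Nakamura (1979) number. Lemma B.3 adapts the near-unanimity argument of Baker and Pixley (1975). Related work studies aggregation functions on lattices (Halaš and Pócs, 2016) and semilinear relations preserved by the maximum (Bodirsky and Mamino, 2018).

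**Cones closed under lattice operations.** Once sums, minima or maxima are *given*, the cones they generate are classical (Kakutani, 1941; Choquet and Deny, 1957; Develin and Sturmfels, 2004). Lemma D.1 is a finite-dimensional form of those results. Our call bounds are Carathéodory numbers, which Queyranne and Tardella (2017) studied for sublattices. Our main step is to show that an arbitrary rule in our family *recovers* these operations, and to find exactly how much of them it recovers when supports differ.

## 2 Model

### 2.1 Outputs, rewards and elicitability

An *instance* $I$ consists of a feasible cone $\{x\in\mathbb R^M_{\ge0}: Cx\le0\}$ and features $F_j(x)=f_j((\alpha x)_j)$. Every coordinate is positive in some feasible output. The matrix $\alpha$ is nonnegative with no zero row. Each $f_j$ is nonnegative, smooth, concave and strictly increasing. In our constructions $f_j$ is the identity.

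A reward is a nondecreasing function of the features that is strictly increasing in at least one of them. An output is *elicitable* if it maximizes some reward among feasible outputs with $\|x\|_1\le E$, for some budget $E>0$. Let $\mathcal E(I)$ be the set of elicitable outputs, and let $\mathcal S(x)$ be the support of $x$.

Ananthakrishnan and Jagadeesan (2026, Proposition B.1 and Lemma B.2) show that $x$ is elicitable if and only if it is nonzero and feasible and no $d$ satisfies

$$\alpha d\ge0,\quad \mathbf 1^\top d<0,\quad C_\ell d\le0\text{ whenever }C_\ell x=0,\quad d_i\ge0\text{ whenever }x_i=0.\tag{1}$$

### 2.2 Aggregation rules

**Definition 2.1.** A *rule* is a continuous function $g:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ that is linear on each of finitely many polyhedral cones covering its domain and is positive on $\mathbb R^n_{>0}$. It acts on outputs coordinatewise:
$$g(x^1,\dots,x^n)_i=g(x^1_i,\dots,x^n_i).$$
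A *toolbox* is a nonempty, possibly infinite, set of rules.

Using the same function in every dimension reflects that the designer cannot address the dimensions individually. Positivity says that a characteristic present in every answer is never erased completely. It is automatic for nonzero monotone functions of this form.

The *pieces* of $g$ are the linear functions that agree with it on some nonempty open set. We write $\wedge$ for the coordinatewise minimum (intersection) and $\vee$ for the maximum (union).

### 2.3 Reachability

A *pipeline* over a toolbox $G$ is a finite composition of rules in $G$ and multiplications by positive scalars. By homogeneity, the scalars can be moved to the inputs, where they amount to choices of budget.

For a finite nonempty set $Y$ of nonzero outputs, let $\langle Y\rangle_G$ be the closure of the set of pipeline outputs on inputs from $Y$. Throughout, a *cone* is a nonempty set closed under positive scaling, and it need not be convex. A rule *preserves* a set if it maps inputs from the set into the set. Thus $\langle Y\rangle_G$ is the smallest closed cone that contains $Y$ and is preserved by $G$.

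**Definition 2.2.** Let $\mathrm{Reach}_K(G;I)$ be the union of $\langle Y\rangle_G$ over all $Y\subseteq\mathcal E(I)$ with $|Y|\le K$, and let $\mathrm{Reach}(G;I)=\bigcup_K\mathrm{Reach}_K(G;I)$. Write $G\preceq H$ if $\mathrm{Reach}(G;I)\subseteq\mathrm{Reach}(H;I)$ for every instance $I$.

The members of $Y$ are the *calls*. Reusing the answer to a call is free.

## 3 Two Invariants of a Toolbox

### 3.1 Formalizing the invariants

**Invariant 1: Type.** Consider eight classes of rules.

| Class | Members |
|---|---|
| Sel | $c\,a_l$ with $c>0$ |
| Add | linear rules |
| Min | $\min_{l\in T}c_la_l$ with $c_l>0$ |
| Max | $\max_{l\in T}c_la_l$ with $c_l>0$ |
| Conc | concave rules (these are monotone) |
| Conv | monotone convex rules |
| Mon | monotone rules |
| All | all rules |

Each class is closed under composition. The inclusions among them are generated by

$$\mathrm{Sel}\subset\mathrm{Min},\mathrm{Add},\mathrm{Max};\qquad \mathrm{Min},\mathrm{Add}\subset\mathrm{Conc};\qquad \mathrm{Add},\mathrm{Max}\subset\mathrm{Conv};\qquad \mathrm{Conc},\mathrm{Conv}\subset\mathrm{Mon}\subset\mathrm{All}.$$

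The list is closed under intersection. The *type* $\tau(G)$ is the smallest class containing $G$.

**Invariant 2: Level.** A set of arguments is *winning* for $g$ if it is the support of some $a$ with $g(a)>0$. The rule is *unanimous*, or has level $\mathsf U$, if every winning set contains every argument on which $g$ depends. Otherwise its level is the supremum of the $k$ such that any $k$ winning sets, with repeats allowed, have a common argument.

We order the levels as $1<2<\dots<\infty<\mathsf U$. A rule has level at least $\infty$ exactly when it has a *veto*, meaning an argument that lies in every winning set. The *level* $\kappa(G)$ is the least level of a rule in $G$.

### 3.2 Motivating examples

The last column anticipates Theorem 4.4.

| Toolbox | Type | Level | Calls |
|---|---|---|---|
| Addition | Add | 1 | $\Theta(M)$ |
| Intersection | Min | $\mathsf U$ | $\Theta(M)$ |
| Union | Max | 1 | $\Theta(M)$ |
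| Addition and intersection | Conc | 1 | $\Theta(M^2)$ |
| Mean of the top two of three | Conv | 1 | $\Theta(M^2)$ |
| Mean of the middle two of four | Mon | 1 | $\Theta(M^2)$ |
| Median of an odd number $n\ge3$ | Mon | 2 | $\Theta(M^2)$ |
| $k$-th largest of $k+1$, for $k\ge2$ | Mon | $k$ | $\Theta(M^k)$ |
| Clipping $b$ to $[a,2a]$ | Mon | $\infty$ | $\Theta(M^2)$ |
| Contrast $\max(a-b,a/2)$ | All | $\infty$ | $\Theta(M)$ |
| Contrast and addition | All | 1 | $\Theta(M)$ |

### 3.3 Connection to model limitations

Both invariants record which simple limitations a toolbox cannot overcome. We call the following subsets of the nonnegative orthant *test cones*.

**Proposition 3.1.** *A rule preserves each test cone exactly under the stated condition.*

| Test cone | Condition on the rule |
|---|---|
| $x_1\le x_2$ | in Mon |
| $x_1+x_2\le x_3$ | in Conc |
| $x_3\le x_1+x_2$ | in Conv |
| $x_3\ge\min(x_1,x_2)$ | in Min |
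| $x_3\le\max(x_1,x_2)$ | in Max |
| $x_3=0$ or $x_1=x_2$ | unanimous |
| $x_1x_2\cdots x_k=0$, for $k\ge2$ | level at least $k$ |

The second and third cones are the constraints in the examples of Ananthakrishnan and Jagadeesan. The proof is in Appendix C.

## 4 Characterizing the Power of Aggregation

All toolboxes in this section consist of rules in the sense of Definition 2.1.

### 4.1 The classification

**Theorem 4.1 (Classification).** *For toolboxes $G$ and $H$, the following are equivalent.*

1. *$G\preceq H$.*
2. *$\langle Y\rangle_G\subseteq\langle Y\rangle_H$ for every finite $Y$.*
3. *$\tau(G)\subseteq\tau(H)$ and $\kappa(G)\ge\kappa(H)$.*
4. *Every test cone preserved by $H$ is preserved by $G$.*

*The pairs $(\tau,\kappa)$ that occur are exactly*
$$(\mathrm{Sel},\mathsf U),\quad(\mathrm{Min},\mathsf U),\quad(\mathrm{Add},1),\quad(\mathrm{Max},1),\quad(\mathrm{Conv},1),$$
*and all pairs in $\{\mathrm{Conc},\mathrm{Mon},\mathrm{All}\}\times\{1,2,\dots,\infty,\mathsf U\}$.*

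### 4.2 Main lemma and proof ideas

The hard implication, from (3) to (2), follows from one statement about cones.

**Lemma 4.2.** *A closed cone $X\subseteq\mathbb R^M_{\ge0}$ that is preserved by $G$ is preserved by every rule in $\tau(G)$ of level at least $\kappa(G)$.*

**Proof ideas.** We first treat outputs with a common support (Appendix A). A rule may average, bend or decrease only within a narrow range of input ratios. We show that each of these local behaviors has a global consequence:

- For a monotone rule, one averaging piece makes the cone convex.
- For a monotone rule, one concave bend gives closure under $\wedge$, and one convex bend gives closure under $\vee$.
- One negative coefficient destroys every constraint except exact proportionality of coordinates.

We then compare different supports (Appendix B). Unless $G$ is unanimous, the restriction of any output to a maximal support is a limit of outputs having exactly that support. The level determines which sets of coordinates fit inside one support. Together these facts reduce the lemma to the case of a common support. Unanimous toolboxes instead restrict their inputs to the intersection of the supports.

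### 4.3 The reachable outputs

For each type containing Add, we define a family of *laws*. Here $b\ge0$ is a scalar and $c\in\mathbb R^M$.

| Type | Laws |
|---|---|
| Add | $c^\top z\ge0$ |
| Conc | $c^\top z\le bz_i$ with $c\ge0$ |
| Conv | $z_i\le c^\top z$ with $c\ge0$ |
| Mon | $z_i\le bz_j$ |
| All | $z_i=bz_j$ |

Let $\mathcal H_\tau(Y)$ be the set of $z\ge0$ that satisfy every $\tau$-law holding on $Y$. Write $x|_S$ for $x$ with its coordinates outside $S$ set to zero.

**Theorem 4.3 (Reachable outputs).** *Let $G$ have type $\tau\supseteq\mathrm{Add}$.*

*(a) If $G$ has level $k\in\{1,2,\dots,\infty\}$, then $z\in\langle Y\rangle_G$ if and only if $z\in\mathcal H_\tau(Y)$ and every set of at most $k$ coordinates in $\mathcal S(z)$ lies in the support of a single member of $Y$. The same description with $\mathcal E(I)$ in place of $Y$ gives $\mathrm{Reach}(G;I)$.*

*(b) If $G$ has level $\mathsf U$, then $\langle Y\rangle_G$ is the union, over nonempty $Y'\subseteq Y$, of $\mathcal H_\tau(Y'|_S)$, where $S=\bigcap_{y\in Y'}\mathcal S(y)$.*

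The other three types are immediate. For Sel, Min and Max, the set $\langle Y\rangle_G$ is the closure of the multiples, the weighted minima and the weighted maxima of members of $Y$, respectively.

### 4.4 The number of calls

Let $K_G(M)$ be the least $K$ such that $\mathrm{Reach}_K(G;I)=\mathrm{Reach}(G;I)$ for every instance with at most $M$ output dimensions. Define
$$e_\tau=\begin{cases}0&\tau=\mathrm{Sel},\\1&\tau\in\{\mathrm{Add},\mathrm{Min},\mathrm{Max},\mathrm{All}\},\\2&\tau\in\{\mathrm{Conc},\mathrm{Conv},\mathrm{Mon}\}.\end{cases}$$

**Theorem 4.4 (Calls).** *For every toolbox $G$ of type $\tau$ and level $\kappa$, we have $K_G(M)=\Theta(M^e)$. Here $e=\max(e_\tau,\kappa)$ if $\kappa$ is finite, and $e=e_\tau$ otherwise. The implied constants depend only on $\kappa$.*

Theorems 4.3 and 4.4 are proved in Appendices D and E.

### 4.5 Conceptual insights for system designers

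**Addition and intersection.** These two rules together reach exactly the outputs satisfying every inequality $c^\top z\le bz_i$, with $b,c\ge0$, that all elicitable outputs satisfy. No further concave rule helps.

Their quadratic cost arises only when both kinds of limitation are present. If every nonzero feasible output is elicitable, the $M$ sums used in Lemma D.1 can each be elicited directly. If there are no conic constraints, (1) shows that every basis vector in an elicitable support is elicitable. In either case $M$ calls suffice.

**Voting.** Majority voting can break every capability constraint that any monotone rule can break, provided each pair of dimensions in the target appears together in some elicitable output. No arrangement of majority votes combines two dimensions that never appear together.

**Contrast.** Addition together with any one non-monotone rule is as powerful as all rules combined. It also needs only $O(M)$ calls, whereas the strongest monotone toolboxes need $\Theta(M^2)$ calls to reach less.

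## 5 Discussion

For the rules of Definition 2.1, type and level determine what a compound system can reach and how many calls it needs.

**The role of the assumptions.** Dropping either piecewise linearity or positivity produces uncountably many classes. The argument for (1)⇒(4) in Appendix C applies to both of the following examples.

- For $p,q>0$, the function $(s^q+t^q)^{1/q}$ preserves the cone $x_3^p=x_1^p+x_2^p$ exactly when $q=p$. The inputs $(1,0,1)$ and $(0,1,1)$ show necessity.
- For $r,R>1$, the function $\max(0,\min(rs-t,rt-s))$ preserves the union of the rays through $(1,0)$, $(0,1)$, $(1,1)$ and $(R,1)$ exactly when $R\ge r^2$. Indeed, inputs from the last two rays always give an output on an axis if $R\ge r^2$, and they give a continuum of directions otherwise.

Positivity is unnecessary when the toolbox contains addition. One can then replace $g$ by the rules $g+\varepsilon\sum_la_l$ for all $\varepsilon>0$.

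**Model limitations and extensions.** We count model calls and give no bound on the number of aggregation steps needed for a given accuracy. Rules that mix dimensions, or that use absolute thresholds, lie outside the classification. So does an LLM acting as a free-form aggregator. It would be useful to know which test cones such aggregators preserve in practice.

# Appendix

## A Outputs with a common support

In this section $X\subseteq\mathbb R^S_{>0}$ is a cone that is closed relative to $\mathbb R^S_{>0}$. Write $d_+=d\vee0$ and $d_-=(-d)\vee0$.

We use the theorem of Tietze (1928) and Nakajima (1928): *a closed connected subset of Euclidean space is convex if it is locally convex*, that is, if each of its points has a convex relative neighborhood.

### A.1 Reduction to two arguments

Given a rule $g$, a point $a>0$ and an argument $l$, the corresponding *section* is
$$h(s,t)=g(a_1s,\dots,a_{l-1}s,\;a_lt,\;a_{l+1}s,\dots,a_ns)/g(a).$$
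It is a rule with $h(1,1)=1$, and it preserves every cone that $g$ preserves. If $g$ is monotone, then $\min\le h\le\max$.

Put $L_p(s,t)=s+p(t-s)$. An identity holds *near the diagonal* if, for some $\rho>1$, it holds whenever $t/s\in[1/\rho,\rho]$.

**Lemma A.1.** *In each case below, $g$ has a section of the stated form near the diagonal.*

1. *If $g$ is not monotone: $L_p$ with $p<0$.*
2. *If $g$ is monotone and has a piece with two nonzero coefficients: $L_p$ with $0<p<1$.*
3. *If $g$ is monotone and not convex: $\min(L_p,L_q)$ with $0\le p<q\le1$. If it is monotone and not concave, the same holds with $\max$.*

*Proof.* A piece $\ell$ with $\ell(a)=g(a)$ becomes $L_p$ in the section, with $p=\ell_la_l/\ell(a)$. This gives (2).

The boundaries between pieces lie in finitely many hyperplanes. A failure of monotonicity, convexity or concavity is witnessed on a segment. After a small perturbation, the segment lies in the open orthant and crosses those hyperplanes transversally, one at a time.

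In case (1), some piece decreases along a nonnegative direction, so it has a negative coefficient. In case (3), the slope drops (or rises) at some crossing $a$. Near $a$, the rule is then the minimum (or maximum) of two distinct pieces. Choose an argument $l$ in which their coefficients differ. ∎

### A.2 Monotone rules

**Lemma A.2.** *If $X$ is preserved by a monotone rule having a piece with two nonzero coefficients, then $X$ is convex.*

*Proof.* Take $h$ and $\rho$ from Lemma A.1(2). Call two vectors *close* if all their coordinate ratios lie in $[1/\rho,\rho]$. If $x,y\in X$ are close, so are any two points of the segment $[x,y]$. The intersection of $X$ with this segment is closed. It has no gap, since applying $h$ to the endpoints of a gap would give a point inside the gap. Hence $X$ is locally convex.

Now take any $x,y\in X$ and put
$$Z=\{z\in X: x\wedge y\le z\le x\vee y\}.\tag{2}$$
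This set is compact, locally convex and preserved by $h$. Since $h$ is monotone and strictly increasing in both arguments near the diagonal, $h(s,t)$ lies strictly between $s$ and $t$ whenever $s\ne t$ are positive.

Suppose $Z$ splits into two disjoint nonempty compact sets. Choose $u$ and $v$, one from each, at minimum $\ell_1$ distance. Then $h(u,v)\in Z$ is at distance less than $\|u-v\|_1$ from both, so it belongs to neither set. Thus $Z$ is connected, and the Tietze–Nakajima theorem shows that it is convex. ∎

**Lemma A.3.** *Let $X$ be preserved by a monotone rule $g$. If $g$ is not convex, then $X$ is closed under $\wedge$. If $g$ is not concave, then $X$ is closed under $\vee$.*

*Proof.* Suppose $g$ is not convex. Take $h,p,q,\rho$ from Lemma A.1(3), and fix $x,y\in X$.

*Case 1: $(p,q)\ne(0,1)$.* One of $p,q$ lies in $(0,1)$, so $X$ is convex by Lemma A.2. Let $z$ minimize $\mathbf 1^\top z$ over the set $Z$ in (2), and put
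$$D=\{d: z+\varepsilon d\in Z\text{ for all small }\varepsilon>0\}.$$
Every $d\in D$ has $\mathbf 1^\top d\ge0$. For small $\varepsilon$,
$$h(z,z+\varepsilon d)=z+\varepsilon(pd_+-qd_-).$$
So $d\in D$ implies $p^\nu d_+-q^\nu d_-\in D$ for every $\nu\ge1$. Since $p<q$, letting $\nu\to\infty$ forces $d_-=0$. By convexity, $x-z$ and $y-z$ lie in $D$. Hence $z\le x\wedge y$, and so $z=x\wedge y$.

*Case 2: $(p,q)=(0,1)$.* Now $h=\min$ near the diagonal. Let $\lambda=\sqrt\rho$, and choose $m\ge1$ with $\lambda^{-2m}x\le y\le\lambda^{2m}x$. Define
$$w^j=\lambda^jx\wedge\lambda^{2m-j}y\qquad(0\le j\le2m).$$
Then $w^0=x$ and $w^{2m}=y$. The vectors $w^{j-1}$ and $w^{j+1}$ have ratios in $[1/\rho,\rho]$, so
$$w^j=\lambda\,(w^{j-1}\wedge w^{j+1})=\lambda\,h(w^{j-1},w^{j+1})\qquad(0<j<2m).$$

Fix $z^0=x$ and $z^{2m}=y$. Start every other $z^j$ at $cx$, where $c>0$ and $cx\le x\wedge y$. In each round, update these simultaneously by $z^j\leftarrow\lambda h(z^{j-1},z^{j+1})$. All the vectors remain in $X$. Monotonicity and $h\ge\min$ show by induction that after $\nu$ rounds,
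$$\lambda^\nu cx\wedge w^j\le z^j\le w^j.$$
Eventually $z^m=w^m=\lambda^m(x\wedge y)$, so $x\wedge y\in X$.

Finally, suppose $g$ is not concave. In Case 1, maximize $\mathbf 1^\top z$ and use the map $d\mapsto qd_+-pd_-$. In Case 2, apply the same argument to the coordinatewise reciprocals of $X$ and the function $1/h(1/s,1/t)$. That argument used only monotonicity, homogeneity and the form of $h$ near the diagonal. ∎

### A.3 Non-monotone rules

A *block subspace* has the form $V=\{v: v_i/r_i=v_j/r_j\text{ whenever }i\sim j\}$, for a vector $r>0$ and an equivalence relation $\sim$. Every rule preserves the positive part of such a subspace.

A subspace that contains some $r>0$ and is closed under $d\mapsto d_+$ is a block subspace. To see this standard fact, rescale so that $r=\mathbf 1$, and let $i\sim j$ when all members agree at $i$ and $j$. For each $j\not\sim i$, some nonnegative member equals $1$ at $i$ and $0$ at $j$. The minimum of these members and $\mathbf 1$ is the indicator of the block of $i$.

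**Lemma A.4.** *Let $h$ be a two-argument rule such that $h(1,\cdot)$ is not affine. Let $x>0$ and $y\ge0$. If a block subspace contains $h(x,\mu y)$ for every $\mu>0$, then $y_i/x_i$ is constant on its blocks.*

*Proof.* Let $t_1>0$ be the first breakpoint of $h(1,\cdot)$. The function $\mu\mapsto h(x_i,\mu y_i)$ has its first breakpoint at $t_1x_i/y_i$, and it has none if $y_i=0$. Within a block, these functions are positive multiples of one another, so their breakpoints agree. ∎

**Lemma A.5.** *If $X$ is preserved by a non-monotone rule, then $X=V\cap\mathbb R^S_{>0}$ for a block subspace $V$.*

*Proof.* Take $h$, $\rho$ and $p<0$ from Lemma A.1(1).

*Step 1: if $X$ contains a nondegenerate segment, it contains every positive point of the line through it.* Take the maximal interval of that line within $X$ that contains the segment. If it had a positive endpoint $u$, then $u\in X$. For $v\neq u$ in the interval and near $u$, the points $h(u,v)=u+p(v-u)$ would extend the interval past $u$.

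*Step 2: path components of $X$ are convex.* Suppose $x\ne y$ in $X$ have ratios in $[\rho^{-1/2},\rho^{1/2}]$. For $\mu$ near $1$,
$$\frac{h(x,\mu y)}{1-p+p\mu}=x+\frac{p\mu}{1-p+p\mu}\,(y-x)\in X.$$
These points fill a nondegenerate segment of the line through $x$ and $y$. By Step 1, $[x,y]\subseteq X$. Thus $X$ is locally convex.

Any path in $X$ lies in a compact box $B\subset\mathbb R^S_{>0}$. The connected component of $X\cap B$ containing the path is convex by the Tietze–Nakajima theorem. This proves the step.

*Step 3: each path component $X_0$ is the positive part of a block subspace.* The component is a convex cone. Let $V$ be its span, and let $r$ be a point in its relative interior. Applying Step 1 to lines through $r$ gives $X_0=V\cap\mathbb R^S_{>0}$.

The function $h(1,\cdot)$ is nonnegative and has a negative slope near $1$, so it has a breakpoint $t_1>0$. For $d\in V$ and small $\varepsilon\ge0$,
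$$\frac{h(r,\,t_1(r+\varepsilon d))}{h(1,t_1)}=r+\varepsilon(p'd_+-q'd_-),$$
where $p'\ne q'$ come from the two slopes at $t_1$. This is a path in $X$ starting at $r$, so $p'd_+-q'd_-\in V$. Since $d_+-d_-\in V$ as well, we get $d_+\in V$. Hence $V$ is a block subspace.

*Step 4: there is only one component.* Given $x,y\in X$, the curve $\mu\mapsto h(x,\mu y)$ lies in one component, with span $V$. By Lemma A.4, $y_i/x_i$ is constant on the blocks of $V$. Since $h(x,y)_i=x_i\,h(1,y_i/x_i)$, it follows that $x\in V$, and then that $y\in V$. So $x$ and $y$ lie in the same component. ∎

### A.4 The type determines the preserved cones

**Proposition A.6.** *If $X$ is preserved by $G$, then it is preserved by every rule in $\tau(G)$.*

*Proof.* Type Sel is trivial. Type Add follows from Lemma A.2, types Min and Max from Lemma A.3, and type All from Lemma A.5.

A concave rule is the minimum of its pieces. A toolbox of type Conc contains a rule outside Min, and that rule has a piece with two nonzero coefficients. It also contains a rule outside Add, which is not convex. So $X$ is closed under $+$ and $\wedge$, and hence under every concave rule. Type Conv is symmetric.

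A toolbox of type Mon contains a non-convex rule and a non-concave rule, so $X$ is closed under $\wedge$ and $\vee$. Let $f$ be monotone and let $z=f(x^1,\dots,x^n)$ with all $x^l\in X$. Monotonicity and homogeneity give $z_j\ge z_i\min_l x^l_j/x^l_i$, with equality when $j=i$. Therefore
$$z=\bigvee_i\bigwedge_l\frac{z_i}{x^l_i}\,x^l\in X.\qquad∎$$

## B Outputs with different supports

Now let $X\subseteq\mathbb R^M_{\ge0}$ be a closed cone preserved by $G$. It contains $0$, and we may assume $X\ne\{0\}$. Let $X_S$ be the set of its members with support exactly $S$.

Because rules are positive, $G$ preserves $X_S$. By Proposition A.6 and continuity,

$$X_S\text{ and its closure }\overline{X_S}\subseteq X\text{ are preserved by every rule in }\tau(G).\tag{3}$$

### B.1 Restricting an output to a support

**Lemma B.1.** *If $g$ is not unanimous, it has a section $h$ such that $h(1,0)>0$ and $h(1,\cdot)$ is not constant.*

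*Proof.* Some argument on which $g$ depends is not a veto. Take it to be the last of the $n\ge2$ arguments. Consider the following subsets of $\mathbb R^{n-1}_{>0}$:
$$\{a: g(a,0)>0\}\qquad\text{and}\qquad\{a: g(a,\cdot)\text{ is not constant}\}.$$
Both are open and, by continuity, nonempty. Since $g(a,1)>0$, they cover $\mathbb R^{n-1}_{>0}$. That set is connected, so they intersect. Take the section at $(a,1)$ for a common point $a$. ∎

**Lemma B.2.**

*(a) If $\kappa(G)=\mathsf U$ and $\tau(G)\ne\mathrm{Sel}$, then $y|_{\mathcal S(x)}\in X$ for all $x,y\in X$.*

*(b) If $\kappa(G)\ne\mathsf U$ and $S$ is maximal among the supports of members of $X$, then $y|_S\in\overline{X_S}$ for all $y\in X$.*

*Proof.* (a) Some rule in $G$ depends on at least two arguments. A section in one of those arguments satisfies $h(1,0)=h(0,1)=0$. Hence $h(1,t)=\gamma t$ for small $t$, with $\gamma>0$. For small $\varepsilon>0$, we get $h(x,\varepsilon y)=\gamma\varepsilon\,y|_{\mathcal S(x)}$.

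(b) Take $h$ from Lemma B.1, and take $x\in X_S$.

Suppose first that $h(0,1)>0$. Then $h(y,\varepsilon x)$ has support $\mathcal S(y)\cup S$, which equals $S$ by maximality. As $\varepsilon\to0$, it tends to $h(1,0)\,y=h(1,0)\,y|_S$.

Now suppose that $h(0,1)=0$. Then $h(z,\mu y)\in X_S$ for all $z\in X_S$ and $\mu>0$. There are two cases.

*Case 1: every rule in $G$ is monotone.* Rescale $h$ and its second argument so that $h(1,1)=1$ and $h(1,\cdot)$ is strictly increasing near $1$. Iterate $z\leftarrow h(z,y)$, starting from $x$, and consider $i\in S$.

If $y_i=0$, each step multiplies $z_i$ by $h(1,0)<1$. If $y_i>0$, then $z_i$ moves monotonically toward $y_i$ without passing it. Its limit $\zeta>0$ satisfies $h(1,y_i/\zeta)=1$, so $\zeta=y_i$. Thus the iterates converge to $y|_S$.

*Case 2: some rule in $G$ is not monotone.* By Lemma A.5, $X_S$ is the positive part of a block subspace $V$. Since $h(0,1)=0$, the function $h(1,\cdot)$ is eventually constant. It is not constant, so it is not affine. Lemma A.4 and $x\in V$ give $y|_S\in V$. Hence $y|_S+\varepsilon x\in X_S$ for all $\varepsilon>0$. ∎

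### B.2 Which supports occur

Call a set of coordinates *covered* if it lies in the support of a member of $X$.

**Lemma B.3.** *Suppose $\kappa(G)=k$ is finite. If every subset of $T$ with at most $k$ elements is covered, then $T$ is covered.*

*Proof.* Take a minimal counterexample $T$, and choose distinct $i_0,\dots,i_k\in T$. For each $j$, choose $v^j\in X$ whose support $S_j$ is maximal and contains $T\setminus\{i_j\}$. Then $i_j\notin S_j$.

Some $g\in G$, with $n$ arguments, has $k+1$ winning sets with empty intersection. So there are $a^0,\dots,a^k\in\mathbb R^n_{\ge0}$ with $g(a^j)>0$, and for each argument $l$ there is an index $j(l)$ with $a^{j(l)}_l=0$.

We choose $w^l\in X_{S_{j(l)}}$ so that $g(w^1,\dots,w^n)$ is positive on $T$, which is a contradiction. On $T\setminus\{i_0,\dots,i_k\}$, all the $w^l$ are positive, so the output is too. It remains to handle the coordinates $i_j$.

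If $g$ is monotone, let $w^l$ be a large multiple of $v^{j(l)}$. Then $w^l_{i_j}\ge a^j_l$ for all $j$, so the output at $i_j$ is at least $g(a^j)>0$.

If $g$ is not monotone, write $S=S_{j(l)}$. The set $X_S$ is the positive part of a block subspace, and this subspace contains every $v^j|_S$ by Lemma B.2(b). The vector $v^j$ vanishes at $i_j$ and nowhere else in $T$. So the coordinates $i_j$ with $j\ne j(l)$ lie in different blocks. We can therefore choose $w^l\in X_S$ with $w^l_{i_j}=a^j_l+\varepsilon$ for all $j\ne j(l)$. At $i_{j(l)}$, its value is $0=a^{j(l)}_l$. For small $\varepsilon>0$, continuity makes the output positive at every $i_j$. ∎

### B.3 Proof of Lemma 4.2

Let $f\in\tau(G)$ have level at least $\kappa(G)$, and delete any arguments on which it does not depend. Let $z=f(x^1,\dots,x^n)$ with all $x^l\in X$. We may assume $z\ne0$ and $\tau(G)\ne\mathrm{Sel}$.

If $\kappa(G)=\mathsf U$, then $z$ vanishes outside $S=\bigcap_l\mathcal S(x^l)$. Repeated use of Lemma B.2(a) gives $x^l|_S\in X_S$. By (3), $z=f(x^1|_S,\dots,x^n|_S)\in X$.

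Otherwise, we claim that $\mathcal S(z)$ is covered. If $\kappa(G)=\infty$, this holds because $f$ has a veto. If $\kappa(G)=k$ is finite, any $k$ or fewer coordinates of $\mathcal S(z)$ give winning sets of $f$ with a common argument $l$. Those coordinates lie in $\mathcal S(x^l)$, so Lemma B.3 applies.

Choose a maximal support $S\supseteq\mathcal S(z)$. By Lemma B.2(b) and (3),
$$z=f(x^1|_S,\dots,x^n|_S)\in\overline{X_S}\subseteq X.\qquad∎$$

## C Proof of the classification

### C.1 Proof of Proposition 3.1

The first three rows express, in order, monotonicity, superadditivity, and monotonicity together with subadditivity. For homogeneous functions, superadditivity is concavity and subadditivity is convexity.

Weighted minima preserve the fourth cone. A rule outside Min has a type containing Add or Max. If it preserved the cone, Proposition A.6 would make the positive part of the cone closed under $+$ or $\vee$. Both fail on $(1,2,1)$ and $(2,1,1)$. The fifth row is symmetric, using $(1,2,2)$ and $(2,1,2)$.

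For the sixth row, suppose a unanimous rule outputs $x_3>0$. Every input on which it depends then has $x_3>0$, and hence $x_1=x_2$. So the output has $x_1=x_2$ too. For any other rule, apply the section from Lemma B.1 to $(1,1,1)$ and $(t,0,0)$. The output $(h(1,t),h(1,0),h(1,0))$ leaves the cone for a suitable $t$.

A rule leaves the last cone exactly when it has $k$ winning sets with no common argument. ∎

### C.2 Realizing prescribed outputs

Write $\operatorname{cone}(W)$ for the set of nonnegative combinations of $W$.

**Lemma C.1.** *Let $W_1,\dots,W_n\subset\mathbb R^d_{\ge0}$ be finite nonempty sets of vectors of $\ell_1$ norm one, with every coordinate positive in some vector. There is an instance with outputs $(y,u,u_0)\in\mathbb R^d\times\mathbb R^n\times\mathbb R$ such that:*

- *every vector in $\bigcup_jW_j$ is the $y$-part of an elicitable output;*
- *the $y$-part of every elicitable output lies in $\operatorname{cone}(W_j)$ for some $j$.*

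*Proof.* Let the feasible cone be generated by $(0,0,1)$ and the vectors $(v,e_j,0)$ with $v\in W_j$. It is polyhedral, so it is described by some matrix $C$. Use the features $F_j=u_j+u_0/3$.

The generator $(v,e_j,0)$ yields $1/2$ of $F_j$ per unit of budget, and no generator yields more. So it is elicitable.

Suppose an output uses generators from two different sets $W_j$. Remove $\varepsilon$ of each of the two generators and add $4\varepsilon\,(0,0,1)$. The result is feasible, has the same norm, and gains at least $\varepsilon/3$ in every feature. So the original output is not elicitable. ∎

### C.3 Proof of Theorem 4.1

Applying Lemma 4.2 to the cone $\langle Y\rangle_H$ gives (3)⇒(2). The implication (2)⇒(1) is immediate.

For (1)⇒(4), suppose $H$ preserves a test cone $X$, but $g(v^1,\dots,v^n)\notin X$ for some $g\in G$ and $v^l\in X$. Since $X$ is closed, we may perturb the inputs within $X$ to make them nonzero. Apply Lemma C.1 to the singletons $\{v^l/\|v^l\|_1\}$, adding further singletons from $X$ so that every coordinate is used. Every output reachable by $H$ has its $y$-part in $X$. But $G$ reaches an output with $y$-part $g(v^1,\dots,v^n)$.

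For (4)⇒(3), note that every type is an intersection of some of Mon, Conc, Conv, Min and Max. In particular, $\mathrm{Add}=\mathrm{Conc}\cap\mathrm{Conv}$, $\mathrm{Sel}=\mathrm{Min}\cap\mathrm{Max}$, and All is the empty intersection. So the first five rows of Proposition 3.1 give $\tau(G)\subseteq\tau(H)$. The last two rows give $\kappa(G)\ge\kappa(H)$.

It remains to determine which pairs occur. Rules in Min are unanimous. A toolbox of type Add, Max or Conv contains a maximum of nonnegative linear functions that depends on two arguments. Each of those arguments wins alone, so the level is $1$. The identity rule and the examples in Section 3.2 realize the five isolated pairs.

For the chains, consider the rules
$$\min(s+t,\,3s,\,3t),\qquad\min(\max(s,t),\,3s,\,3t),\qquad\min(\max(2s-t,2t-s),\,3s,\,3t).$$
They are unanimous and have types Conc, Mon and All. Adding a concave rule leaves these types unchanged. Adding $\min(2s,s+t)$ gives level $\infty$. Adding the sum of the two smallest of $k+1$ arguments gives level $k$. ∎

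## D Proof of Theorem 4.3

Every rule in $\tau$ preserves every $\tau$-law. For example, if $g$ is concave and $\sum_jc_ja^j\le ba^i$, then
$$\sum_jc_j\,g(a^j)\le g\Big(\sum_jc_ja^j\Big)\le b\,g(a^i).$$
The other types follow in the same way from linearity, subadditivity, monotonicity and homogeneity. Below, we also regard the class $\tau$ as a toolbox.

**Lemma D.1.** *Let $\tau\supseteq\mathrm{Add}$. Every $z\in\mathcal H_\tau(Y)$ lies in $\langle Y'\rangle_\tau$ for some $Y'\subseteq Y$ with $|Y'|\le M^{e_\tau}$. In particular, $\mathcal H_\tau(Y)=\langle Y\rangle_\tau$.*

*Proof.* If a coordinate vanishes on all of $Y$, a law forces it to vanish in $z$. Delete all such coordinates. We may assume $z\ne0$.

*Add.* This is Farkas' lemma together with Carathéodory's theorem.

*Conc.* For each $i$, minimize $y_i$ over $y\in\operatorname{cone}(Y)$ with $y\ge z$. This program is feasible. Its dual maximizes $c^\top z$ over those $c\ge0$ with $c^\top x\le x_i$ for all $x\in Y$. Each such $c$ gives a law, so the value is at most $z_i$. Thus an optimal $y^i$ satisfies $y^i\ge z$ and $y^i_i=z_i$. Hence $z=\bigwedge_iy^i$, and each $y^i$ uses at most $M$ members of $Y$.

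*Conv.* Maximize $y_i$ over $y\in\operatorname{cone}(Y)$ with $y\le z$. The dual minimizes $c^\top z$ over those $c\ge0$ with $c^\top x\ge x_i$ for all $x\in Y$. So the value is $z_i$, and $z=\bigvee_iy^i$.

*Mon.* For $i\in\mathcal S(z)$ and any $j$, choose $x\in Y$ with $x_i>0$ that minimizes $x_j/x_i$. The laws imply $z_j/z_i\ge x_j/x_i$. So $y^{ij}=(z_i/x_i)\,x$ satisfies $y^{ij}_i=z_i$ and $y^{ij}_j\le z_j$. Hence $z=\bigvee_{i\in\mathcal S(z)}\bigwedge_jy^{ij}$.

*All.* Let $Y'\subseteq Y$ be a basis of the span of $Y$, and let $r>0$ be the sum of its members. By Lemma A.5, the positive part of $\langle Y'\rangle_{\mathrm{All}}$ is the positive part of a block subspace $V$. It contains $r$ and $r+x$ for each $x\in Y'$, so $Y\subseteq V$. Since $V$ is defined by laws, $z\in V$. Now let $\varepsilon\to0$ in $z+\varepsilon r$. ∎

**Proof of Theorem 4.3(a).** The described set is a closed cone containing $Y$. It is preserved by $G$, because any $k$ or fewer coordinates in the support of an output lie in the support of one input. So it contains $X=\langle Y\rangle_G$.

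Conversely, let $z$ satisfy the description. By Lemma D.1, $z=\lim_\nu f_\nu(Y)$ for some rules $f_\nu\in\tau$. If $k=1$, Lemma 4.2 gives $z\in X$.

If $k\ge2$, then $\tau$ is Conc, Mon or All. There is a $w\in X$ with $w\ge z$. For finite $k$ this follows from Lemma B.3, and for $k=\infty$ it follows directly from the description. The rule $(a,t)\mapsto\min(f_\nu(a),t)$ lies in $\tau$ and has a veto. By Lemma 4.2, $f_\nu(Y)\wedge w\in X$, and these points converge to $z$.

For the last assertion, (1) shows that if $x$ is elicitable, so is every nonzero point of the smallest face of the feasible cone containing $x$. Let $Y^*$ contain one relative interior point of each nonzero elicitable face, including the rays. Then $Y^*$ is finite, and it has the same laws and the same supports as $\mathcal E(I)$. Therefore $\mathcal E(I)\subseteq\langle Y^*\rangle_G$, which gives $\mathrm{Reach}(G;I)=\langle Y^*\rangle_G$. ∎

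**Proof of Theorem 4.3(b).** In a pipeline, delete every argument on which its rule does not depend. Let $Y'$ be the set of inputs that remain, and let $S$ be the intersection of their supports. The output vanishes outside $S$, so it is unchanged when the inputs are restricted to $S$. It therefore lies in $\mathcal H_\tau(Y'|_S)$. The union in the theorem is finite and hence closed, which gives one inclusion.

Conversely, let $X=\langle Y\rangle_G$ and fix $Y'$. If $S$ is empty, then $\mathcal H_\tau(Y'|_S)=\{0\}$. Otherwise Lemma B.2(a) gives $Y'|_S\subseteq X_S$. Then (3) and Lemma D.1 give $\mathcal H_\tau(Y'|_S)\subseteq\overline{X_S}$. ∎

## E Proof of Theorem 4.4

### E.1 Upper bounds

Type Sel needs one call. In a weighted minimum or maximum, it suffices to keep one input attaining each coordinate. So for Min and Max, $\langle Y\rangle_G$ is the finite union of the closed sets $\langle Y'\rangle_G$ with $Y'\subseteq Y$ and $|Y'|\le M$.

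For the other types, use Theorem 4.3. By Lemma D.1, at most $M^{e_\tau}$ calls already place $z$ in the relevant set $\mathcal H_\tau$. The conditions on supports require some further calls:

- At finite level $k$, keep one call for each subset of $\mathcal S(z)$ of size $\min(k,|\mathcal S(z)|)$. This adds at most $M^k$ calls.
- At level $\infty$, keep one call whose support contains $\mathcal S(z)$.
- At level $\mathsf U$, keep one member of $Y'$ vanishing at each coordinate outside $S$. This adds at most $M$ calls.

### E.2 Lower bounds

In the first two constructions all the prescribed vectors have the same norm, so we omit the normalization in Lemma C.1. Let $m\ge2$.

**The linear bound, for every type except Sel.** Index the coordinates of $y$ by $0,\dots,m$. Let $W_j=\{v^j\}$ for $j\in[m]$, where $v^j=2\cdot\mathbf 1+\sigma e_j$. Take $\sigma=1$ for type Max and $\sigma=-1$ otherwise. Then $M=2m+2$.

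By Theorem 4.1, $G$ can simulate the sum, the minimum or, for type Max, the maximum of these outputs. So it reaches an output with $y_j\ne y_0$ for all $j\in[m]$. If no call has a positive multiple of $v^j$ as its $y$-part, then all calls satisfy $y_j=y_0$. Every rule preserves this equation. Hence $m$ calls are needed.

**The quadratic bound, for Conc, Conv and Mon.** Write $y=(a,b)\in\mathbb R^m\times\mathbb R^m$. Define
$$v^{ij}=(2\cdot\mathbf 1+\sigma e_i,\ \mathbf 1+e_j),\qquad W_j=\{v^{ij}:i\in[m]\},\qquad s(y)=\frac{\mathbf 1^\top b}{m+1}.$$
Then $M=3m+1$ and $s(v^{ij})=1$. We use the following targets and laws.

| Type | $\sigma$ | $y$-part of the target | Law for $(i,j)$ |
|---|---|---|---|
| Conc | $-1$ | $\bigwedge_i\frac1m\sum_jv^{ij}=(\mathbf 1,(1+\frac1m)\mathbf 1)$ | $(1-\varepsilon)s+\varepsilon b_j\le a_i$ |
| Conv | $+1$ | $\bigvee_i\frac1m\sum_jv^{ij}=(3\cdot\mathbf 1,(1+\frac1m)\mathbf 1)$ | $a_i\le(3+\varepsilon)s-\varepsilon b_j$ |
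| Mon | $-1$ | $\bigvee_j\bigwedge_iv^{ij}=(\mathbf 1,2\cdot\mathbf 1)$ | $b_j\le(2-\varepsilon)a_i$ |

Each target is reachable at every level of its type. For Conv the only level is $1$. For Conc and Mon, take the minimum of the displayed rule and twice its smallest argument. This makes the rule unanimous and keeps it in the class. It does not change the $y$-part, since all entries of the $v^{ij}$ lie in $[1,2]$. Lemma 4.2 then applies.

For small $\varepsilon>0$, each inequality in the table is a law of the stated type, and the target violates it.

The $y$-part of any call lies in some $\operatorname{cone}(W_{j'})$. So $b=s(\mathbf 1+e_{j'})$, and $a_i$ lies between $2s$ and $(2+\sigma)s$. Moreover, $a_i=(2+\sigma)s$ only for multiples of $v^{ij'}$.

Suppose no call has a positive multiple of $v^{ij}$ as its $y$-part. A call with $a_i=(2+\sigma)s$ then has $b_j=s$, so it satisfies the law for $(i,j)$ whenever $\varepsilon\le1$. Every other call satisfies that law strictly at $\varepsilon=0$. There are finitely many calls, so one small $\varepsilon>0$ works for all of them, and they cannot reach the target. Hence $m^2$ calls are needed.

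**The bound for finite level $k\ge2$.** Take $M=m+1$ with $m\ge k$, and no conic constraints. Use the features $F_i=x_i+qx_{m+1}$ for $i\in[m]$, where $\frac1{k+1}<q<\frac1k$.

The indicator of any $k$-element set $T\subseteq[m]$ maximizes $\sum_{i\in T}F_i$ under budget $k$, so it is elicitable. By Lemma B.3, $G$ reaches an output $z$ that is positive on all of $[m]$.

No elicitable output is positive on $k+1$ coordinates of $[m]$. Indeed, moving $\varepsilon$ from each of them to coordinate $m+1$ would raise every feature.

By Proposition 3.1, $G$ preserves the condition $\prod_{i\in T}x_i=0$ for each $k$-element set $T$. So any set of calls that reaches $z$ must contain, for each such $T$, a call that is positive on $T$. No call serves two of these sets. Hence $\binom mk$ calls are needed.

These three bounds match the upper bounds in every case. ∎
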